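# A Short Convergence Proof for Element-by-Element Variable-step Multilevel Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained convergence analysis is given for the element-by-element variable-step multilevel method of Axelsson and Larin, with energy-minimizing outer steps and linear elements on uniformly refined plane triangulations. Their two-level inequality is reduced to one application of the Cauchy–Schwarz inequality. The rate of convergence is obtained by measuring the sum and the difference of two consecutive residuals in two norms. For $l$ refinements and any inner tolerance $\varepsilon<1$, each step reduces the energy error by a factor of at most $1-c(1-\varepsilon)^2/(l+1)^2$. With Euclidean inner stopping tests, $c$ depends on the coarse problem only. If the coarse-level test is made in the energy norm, $c$ is also independent of the size of the coarse problem. An example shows that the latter is false for a fixed Euclidean tolerance.

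**Keywords:** variable-step preconditioners, hierarchical basis, inner iterations, generalized conjugate gradient method.

## 1 Introduction

When the blocks of a multilevel preconditioner are inverted by inner iterations, the preconditioner becomes a nonlinear mapping, and the usual conjugate gradient theory no longer applies. The generalized conjugate gradient method with variable-step preconditioning (GCG-VS) was designed for this situation [4, 5]. Axelsson and Larin [3] combined it with the hierarchical basis [15] and an element-by-element (EBE) coarse solver [8], so that no global matrix has to be assembled. Their main result has two parts: a two-level inequality [3, Theorem 3], and the conclusion that the rate of convergence is governed by the number of levels and the inner tolerance, and not otherwise by the number of unknowns [3, Theorem 4]. Their argument represents the inner iterations by matrices and appeals to the steepest descent estimate. However, that estimate requires a condition number, while the two-level inequality controls a single Rayleigh quotient.

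Sharp one-step bounds for inexact steepest descent are known. They go back to Munthe-Kaas [11]; for flexible conjugate gradients see Notay [12]. The simplest derivations known to us use a Householder reflection to build an auxiliary preconditioning matrix, and then apply the theory for a fixed preconditioner [9, 13]. De Klerk, Glineur and Taylor [7] treat a wider class of functions by a computer-found combination of five inequalities.

In this paper both parts of the result of [3] are proved directly. The two-level inequality is proved as stated in [3], and without its smallness assumption on the tolerance. The rate follows from two orthogonality relations, with no auxiliary matrix and no Kantorovich inequality. The one-step bound itself is not new, and its ingredients have precedents. The near-orthogonality of consecutive residuals is used in [7]. Comparing an angle in two inner products is the subject of the generalized Wielandt inequality [6], where the sum and difference of two normalized vectors are a familiar device (cf. [10]). Applying that device directly to the residuals is what shortens the proof.

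Two points of interpretation should be stated at once. First, the outer step is taken to minimize the energy error, as in the analysis of [3]; see Remark 1. Second, with the Euclidean stopping tests of [3] we prove the rate for any given coarse triangulation, with a constant depending on the coarse matrix. If [3, Theorem 4] is read as a one-step bound that is also uniform over all coarse triangulations, then it is false. We show this, and prove that it becomes true when the coarse test is made in the energy norm. The influence of such tests on multigrid V-cycles is studied in [14].

Section 2 fixes the notation, and Section 3 contains the one-step estimate. In Section 4 Yserentant's theorem, which [3] quotes, is proved for completeness. The main results and the counterexample are given in Section 5.

## 2 The problem formulation

Let $\Omega\subset R^2$ be a polygonal domain with a triangulation $\Upsilon_0$, and let
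$$a(u,v)=\int_\Omega\sum_{i,j=1}^2a_{ij}\frac{\partial u}{\partial x_i}\frac{\partial v}{\partial x_j}\,d\Omega .$$
The symmetric matrix $[a_{ij}]$ is constant on each triangle of $\Upsilon_0$ and has its eigenvalues in $[a_{\min},a_{\max}]$, where $a_{\min}>0$. Joining edge midpoints repeatedly gives the triangulations $\Upsilon_1,\dots,\Upsilon_l$. Let $V_k$ consist of the continuous piecewise linear functions on $\Upsilon_k$ that vanish on the Dirichlet boundary, a nonempty union of edges and vertices of $\Upsilon_0$.

With $I_k$ the nodal interpolation onto $V_k$, every $u\in V_l$ splits as
$$u=u_0+\dots+u_l,\qquad u_0=I_0u,\quad u_k=I_ku-I_{k-1}u .$$
Its hierarchical coefficient vector is $v=(v_0,\dots,v_l)$, where $v_k$ lists the values of $u_k$ at the nodes that are new on level $k$. The stiffness matrix $A$ and its block-diagonal part $D=\operatorname{diag}(D_0,\dots,D_l)$ are defined by
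$$(Av,v)=a(u,u),\qquad (D_kv_k,v_k)=a(u_k,u_k).$$
In [3] these matrices are called $\hat A$, $\hat A^{(0)}$ (for $k=0$) and $\hat A_{11}^{(k)}$ (for $k\ge1$). The system to be solved is $Ax=f$, and exact arithmetic is assumed.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean product and norm. For a symmetric positive definite (SPD) matrix $S$ we put $(y,z)_S=(Sy,z)$, with norm $\|\cdot\|_S$. Matrix inequalities refer to quadratic forms. The letters $c$ and $C$ denote positive constants that depend only on $a_{\max}/a_{\min}$ and the smallest angle of $\Upsilon_0$.

## 3 The GCG-VS method

Let $r=f-Ax^{(m-1)}$ be the current residual and $z=M[r]$ the output of an arbitrary preconditioning procedure. Let $\mathcal S_m$ be spanned by $z$ and any selection of the earlier search directions. The next iterate $x^{(m)}$ minimizes the energy error over $x^{(m-1)}+\mathcal S_m$. This covers the full method, its truncated versions and steepest descent.

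The new residual $s=f-Ax^{(m)}$ is orthogonal to $\mathcal S_m$. Since both $z$ and $A^{-1}(r-s)=x^{(m)}-x^{(m-1)}$ belong to $\mathcal S_m$,
$$(s,z)=0,\qquad (s,r)_{A^{-1}}=\|s\|_{A^{-1}}^2. \tag{3.1}$$
The energy errors before and after the step are $\|r\|_{A^{-1}}$ and $\|s\|_{A^{-1}}$.

**Theorem 1.** *Let $A$ and $D$ be any SPD matrices with $\alpha D\le A\le\beta D$, $\alpha>0$, and suppose that*
$$\|r-Dz\|_{D^{-1}}\le\delta\|r\|_{D^{-1}},\qquad 0\le\delta<1. \tag{3.2}$$
*Then*
$$\|x-x^{(m)}\|_A\le\frac{K-1}{K+1}\,\|x-x^{(m-1)}\|_A,\qquad K=\frac\beta\alpha\cdot\frac{1+\delta}{1-\delta}.$$

**Proof.** We may assume $s\ne0$. Put $\rho=\|s\|_{A^{-1}}/\|r\|_{A^{-1}}$. The second relation in (3.1) gives
$$\|\rho r\pm s\|^2_{A^{-1}}=2(1\pm\rho)\|s\|^2_{A^{-1}}.$$
The first one gives $|(r,s)_{D^{-1}}|=|(r-Dz,s)_{D^{-1}}|\le\delta\|r\|_{D^{-1}}\|s\|_{D^{-1}}$. So both numbers $\|\rho r\pm s\|^2_{D^{-1}}$ lie between $1-\delta$ and $1+\delta$ times $\|\rho r\|_{D^{-1}}^2+\|s\|^2_{D^{-1}}$. In particular $\rho r\neq s$, so $\rho<1$. As $\beta^{-1}D^{-1}\le A^{-1}\le\alpha^{-1}D^{-1}$,
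$$\frac{1+\rho}{1-\rho}=\frac{\|\rho r+s\|^2_{A^{-1}}}{\|\rho r-s\|^2_{A^{-1}}}\le\frac\beta\alpha\cdot\frac{\|\rho r+s\|^2_{D^{-1}}}{\|\rho r-s\|^2_{D^{-1}}}\le K.\qquad\blacksquare$$

**Remark 1.** The analysis in [3, Section 3] compares the outer step with steepest descent in the energy norm, and we have defined the method accordingly. The recurrences printed there, taken with the Euclidean product, would minimize $\|s\|$ instead. That variant can stall even with exact inner solves. For $A=\begin{bmatrix}2&3\\3&6\end{bmatrix}$, $D=\operatorname{diag}(2,6)$, $r=(1,-1)^T$ and $z=D^{-1}r$ one finds $(r,Az)=0$.

## 4 The hierarchical basis function method

The following theorem and the plan of its proof are due to Yserentant [15].

**Theorem 2.** *For the matrices of Section 2,*
$$\frac{c}{(l+1)^2}\,D\le A\le CD,\qquad \operatorname{cond}(D_k)\le C\quad(k\ge1).$$

**Proof.** We work on one triangle of $\Upsilon_0$ and sum the results. After an affine change of variables this triangle is equilateral with unit side. Its share of $a(u,u)$ then lies between $c\,a_{\min}|u|^2$ and $C\,a_{\max}|u|^2$, where $|u|^2$ is the Dirichlet integral. We write $|u|_T^2=\int_T|\nabla u|^2$ and recall that this quantity is invariant under dilations.

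*The blocks.* On $S\in\Upsilon_{k-1}$ the function $u_k$ vanishes at the vertices. Hence $|u_k|_S^2$ is a fixed positive definite form in the three midpoint values. Each midpoint belongs to one or two such triangles, so $\operatorname{cond}(D_k)\le C$. Also $\max_S|u_k|\le C|u_k|_S$.

*The upper bound.* Let $j<k$ and $T\in\Upsilon_j$. On $T$ the gradient of $u_j$ is constant, of length at most $C2^j|u_j|_T$. The boundary $\partial T$ consists of $3\cdot2^{k-1-j}$ edges of $\Upsilon_{k-1}$, each of length $2^{1-k}$. Let $S$ run over the triangles of $\Upsilon_{k-1}$ in $T$ that have such an edge. Green's formula and the Cauchy–Schwarz inequality give
$$\Big|\int_T\nabla u_j\cdot\nabla u_k\Big|=\Big|\int_{\partial T}u_k\,\partial_nu_j\Big|\le C2^{j-k}|u_j|_T\sum_S|u_k|_S\le C2^{(j-k)/2}|u_j|_T|u_k|_T .$$
Summing over $T$, and then the geometric series in $k-j$, we obtain $|u|^2\le C\sum_k|u_k|^2$.

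*The lower bound.* Dilate $T\in\Upsilon_k$ to unit side and place any of its vertices at the origin. Integrate $u(\xi)-u(0)=\int_0^1\xi\cdot\nabla u(t\xi)\,dt$ over $T$ and substitute $y=t\xi$. Since $|y|\le t$,
$$\int_T|u-u(0)|\le\int_T|y|\,|\nabla u(y)|\int_{|y|}^1\frac{dt}{t^3}\,dy\le\int_T\frac{|\nabla u(y)|}{|y|}\,dy .$$
The finest triangle at the origin has side $h=2^{k-l}$. There $\nabla u$ is constant, so this triangle contributes at most $C|u|_T$. Elsewhere $|y|\ge h/2$, and the Cauchy–Schwarz inequality bounds the contribution by $C(\ln(2/h))^{1/2}|u|_T$.

Thus each vertex value of $u$ is within $C(l+1)^{1/2}|u|_T$ of the mean of $u$ over $T$, whence $|I_ku|_T^2\le C(l+1)|u|^2_T$. It follows that $|u_k|^2\le C(l+1)|u|^2$, and we sum over $k$. $\blacksquare$

## 5 The EBE/GCG-VS method

### 5.1 Description

In the method of [3], $z=M[r]$ is computed block by block. The conjugate gradient method, started from zero, is applied to $D_kz_k=r_k$ until
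$$\|r_k-D_kz_k\|\le\varepsilon_k\|r_k\|. \tag{5.1}$$
It is unpreconditioned for $k\ge1$, and it uses the SPD element-by-element preconditioner $B$ for $k=0$. We put $\varepsilon=\max_k\varepsilon_k$, which is $\max\{\varepsilon_{11},\varepsilon_0\}$ in [3].

Whatever the preconditioner, a conjugate gradient residual is orthogonal to the Krylov space that contains the iterate. Therefore
$$(r_k-D_kz_k,\,z_k)=0. \tag{5.2}$$

### 5.2 The rate of convergence

We begin with two levels. Let $A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}$ be SPD, let $D=\operatorname{diag}(A_{11},A_{22})$, and let $\gamma<1$ be the constant in the strengthened Cauchy–Schwarz inequality [2]
$$|(w_1,A_{12}w_2)|\le\gamma\|w_1\|_{A_{11}}\|w_2\|_{A_{22}}.$$
Then
$$|(Aw,w)-(Dw,w)|=2|(w_1,A_{12}w_2)|\le\gamma(Dw,w). \tag{5.3}$$
For the splitting of $V_l$ into $V_{l-1}$ and the newest level, Theorem 2 applied to the single refinement $\Upsilon_{l-1}\to\Upsilon_l$ gives $cD\le A$. Testing this with $\|w_1\|_{A_{11}}=\|w_2\|_{A_{22}}=1$ shows that $\gamma\le1-c$.

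The next statement is [3, Theorem 3]. The commutation used in its proof is also taken from there.

**Theorem 3.** *Let $M_v=\operatorname{diag}(M_{11},M_{22})$ be SPD, where $M_{ii}$ is a polynomial in $A_{ii}$ whose coefficients may depend on $v_i$. If $\|A_{ii}M_{ii}v_i-v_i\|\le\varepsilon\|v_i\|$ for $i=1,2$, then*
$$(1-\gamma)(1-\varepsilon)\|v\|^2\le(M_v^{1/2}AM_v^{1/2}v,v)\le(1+\gamma)(1+\varepsilon)\|v\|^2 .$$

**Proof.** Put $w=M_v^{1/2}v$. Since $M_v$ commutes with $D$,
$$\big|(Dw,w)-\|v\|^2\big|=|(DM_vv-v,v)|\le\varepsilon\|v\|^2 .$$
Now apply (5.3). $\blacksquare$

**Remark 2.** Suppose that each $M_{ii}v_i$ comes from one or more unpreconditioned conjugate gradient steps started from zero. Then the inner residual is orthogonal to $v_i$, so $(DM_vv-v,v)=0$. The conclusion of Theorem 3 then holds with $\varepsilon=0$, however crude the inner solves are. Hence this inequality cannot by itself determine the rate, and we derive [3, Theorem 4] from Theorem 1 instead.

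**Theorem 4.** *Consider the method of Sections 3 and 5.1 for the problem of Section 2, with any $\varepsilon<1$.*

*(a) Every outer step satisfies*
$$\|x-x^{(m)}\|_A\le\Big(1-\frac{c\,(1-\varepsilon)^2}{\mu\,(l+1)^2}\Big)\|x-x^{(m-1)}\|_A, \tag{5.4}$$
*where $\mu=\operatorname{cond}(D_0)$ is determined by the coarse problem and does not change under refinement.*

*(b) If on the coarse level (5.1) is replaced by the energy test*
$$\|r_k-D_kz_k\|_{D_k^{-1}}\le\varepsilon\|r_k\|_{D_k^{-1}}, \tag{5.5}$$
*then (5.4) holds with $\mu=1$, uniformly in the number of coarse nodes.*

*(c) For a two-level splitting in which both blocks satisfy (5.5), the factor in (5.4) can be replaced by $(\gamma+\varepsilon)/(1+\gamma\varepsilon)$.*

**Proof.** By (5.2), the vectors $D_kz_k$ and $r_k-D_kz_k$ are $D_k^{-1}$-orthogonal. By (5.1), $\|D_kz_k\|\ge(1-\varepsilon)\|r_k\|$. Hence
$$\|r_k-D_kz_k\|^2_{D_k^{-1}}=\|r_k\|^2_{D_k^{-1}}-\|D_kz_k\|^2_{D_k^{-1}}\le\Big(1-\frac{(1-\varepsilon)^2}{\operatorname{cond}(D_k)}\Big)\|r_k\|^2_{D_k^{-1}}.$$
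Under (5.5) this bound holds with $\operatorname{cond}(D_k)$ replaced by $1$, because $\varepsilon^2\le1-(1-\varepsilon)^2$.

Summing over $k$ and using $\operatorname{cond}(D_k)\le C$ for $k\ge1$, we obtain (3.2) with $1-\delta^2=c(1-\varepsilon)^2/\mu$ in both cases (a) and (b). Theorem 2 gives $\beta/\alpha\le C(l+1)^2$. Theorem 1 now yields (5.4), since
$$\frac{K-1}{K+1}\le1-\frac1K,\qquad K\le\frac\beta\alpha\cdot\frac4{1-\delta^2}.$$
For (c), apply Theorem 1 with $\delta=\varepsilon$ and, by (5.3), with $\alpha=1-\gamma$ and $\beta=1+\gamma$. $\blacksquare$

The factor in (c) is the one announced in [3, Section 7.2], there under the Euclidean test.

**Remark 3.** The test (5.5) need not be evaluated. By the classical conjugate gradient estimate [1], it holds on the coarse level after at most $\lceil\frac12\operatorname{cond}(B^{-1}D_0)^{1/2}\ln(2/\varepsilon)\rceil$ inner steps. If there are $n_0$ coarse nodes and $\operatorname{cond}(B^{-1}D_0)=O(n_0)$, these are the $O(\sqrt{n_0})$ steps already allowed for in the cost analysis of [3].

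### 5.3 The stopping test on the coarse level

It remains to show that the dependence on the coarse problem in Theorem 4(a) cannot be removed. Take the Dirichlet problem for the Laplacian on the unit square. Let $\Upsilon_0$ be the uniform mesh of right isosceles triangles with legs $H$, and let $l\geq1$.

**Theorem 5.** *Fix $\varepsilon_0\in(0,1)$, and suppose that $\|B\|,\|B^{-1}\|\le\tau$ for all $H$. Let the coarse solver stop as soon as (5.1) holds. Then for each $H$ there is an initial guess $x^{(0)}\neq x$ with*
$$\|x-x^{(1)}\|_A^2\ge(1-C_0H^2)\,\|x-x^{(0)}\|^2_A,$$
*where $C_0$ depends only on $\tau$ and $\varepsilon_0$.*

**Proof.** Here $D_0$ is the five-point matrix, with diagonal entries $4$ and $\|D_0\|\le8$. Let $w$ be a unit eigenvector for its least eigenvalue $\lambda\le2\pi^2H^2$. Let $g$ be a unit eigenvector of $D_0B^{-1}$ for its largest eigenvalue $\theta\ge4/\tau$, with sign chosen so that $(g,w)\ge0$.

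The first inner iterate for a right-hand side $y$ is
$$\Phi(y)=\frac{(y,B^{-1}y)}{(D_0B^{-1}y,B^{-1}y)}\,B^{-1}y .$$
We have $D_0\Phi(g)=g$, and at $y=g$ the denominator equals $\theta(g,B^{-1}g)\ge4/\tau^2$. So $\Phi$ is bounded and Lipschitz continuous in a ball around $g$, with radius and constants depending only on $\tau$. Consequently there is $\eta=\eta(\tau,\varepsilon_0)\in(0,1)$ such that $r_0=g+\eta w$ lies in this ball and $z_0=\Phi(r_0)$ already satisfies (5.1).

Choose $x^{(0)}$ with residual $r=(r_0,0,\dots,0)$, so that $z=(z_0,0,\dots,0)$. The first outer step is a line search along $z$. By (5.2), it lowers the squared energy error by
$$\frac{(r,z)^2}{(Az,z)}=(r_0,z_0),$$
which is bounded in terms of $\tau$. On the other hand, the Cauchy–Schwarz inequality with the vector $(w,0,\dots,0)$ gives
$$\|x-x^{(0)}\|_A^2=\|r\|^2_{A^{-1}}\ge\frac{(r_0,w)^2}{\lambda}\ge\frac{\eta^2}{2\pi^2H^2}.\qquad\blacksquare$$

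**Remark 4.** The assumption on $B$ holds for $B=I$. It also holds for the EBE preconditioner when the elements are numbered colour by colour, with a fixed number of colours and no node shared by two elements of one colour.

Indeed, on this mesh $B=4\prod_eL^e\prod_eD^e\prod_eU^e$, with the last product in reverse order [3, Section 6]. Each factor differs from the identity only at the nodes of the element $e$, where it is one of finitely many invertible matrices. Up to a permutation, the factors of one colour multiply to a block-diagonal matrix made of these blocks. Thus $B$ is a product of a bounded number of matrices with bounded norms and bounded inverses.

**Remark 5.** Theorem 5 concerns the reduction in a single step, which is the notion of rate used in [3, (3.1)]. It does not exclude a good average reduction over many steps, such as that observed in the experiments of [3].
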